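# RMST-Based Multiple Contrast Tests with Family-Wise Error Accurate to Every Polynomial Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted mean survival time (RMST) allows groups to be compared without assuming proportional hazards. For general factorial designs, Munko, Ditzhaus, Dobler and Genuneit proved that multiple contrast tests based on a groupwise bootstrap have family-wise error rate at most $\alpha+o(1)$. We replace this limit statement by rates of arbitrary order. First, Edgeworth expansions of every order are established for studentized RMST contrasts, both for the original sample and at every level of the iterated groupwise bootstrap. The only additional assumption is that each survival distribution has an absolutely continuous component before the horizon. It follows that the existing global bootstrap test has level error $O(n^{-2})$, whereas the existing multiple test can be liberal by a term of exact order $n^{-1}$. Second, we calibrate the multiple test differently. Under a condition on the contrasts, $J$ bootstrap calibrations give family-wise error rate $\alpha+O(n^{-J-1})$ and leave the limiting critical values unchanged. With a vanishing random perturbation of the critical values, this rate holds up to logarithms under the original assumptions alone, including purely discrete data and arbitrary hypothesis matrices.

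*Keywords:* Edgeworth expansion; Factorial design; Iterated bootstrap; Multiple testing; Restricted mean survival time.

## 1 Introduction

When survival curves cross or separate late, a single hazard ratio describes the difference between groups poorly. The restricted mean survival time (RMST), the expected event-free time up to a horizon $\tau$, remains interpretable in such situations. Tests based on its normal approximation, however, reject too often in small samples [16]. Ditzhaus et al. [9] therefore studied a studentized permutation test for two groups. Munko et al. [18] treated general factorial designs and built multiple contrast tests on a groupwise bootstrap. Their main result, Theorem 6, bounds the family-wise error rate (FWER) by $\alpha+o(1)$. Guarantees of this first-order type have since been obtained for competing risks [19] and under covariate-adaptive randomization [20].

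A first-order theorem cannot tell the bootstrap from the normal approximation that it is meant to improve. For smooth functions of sample means, the route to higher accuracy is known. Symmetric studentized bootstrap intervals have error $O(n^{-2})$ (Hall [14]). Prepivoting and iteration reduce errors further (Beran [3], Hall and Martin [15]), also for simultaneous confidence sets (Beran [4]). Fogarty [10] combines Gaussian and bootstrap prepivoting in $k$-sample permutation tests. His general higher-order results assume that the necessary Edgeworth expansions exist.

For the RMST, these expansions are the obstacle, because the Kaplan–Meier estimator is in general not a function of finitely many sample means. The expansions for censored data known to us stop at remainders $o(n^{-1/2})$ or $o(n^{-1})$ [1, 8, 17]. For general symmetric statistics, Götze and Bloznelis [11] reach $O(n^{-1-\nu})$ with a small $\nu>0$. They also explain why Cramér's condition on the linear part does not suffice even for that.

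Our first aim is to remove this obstacle. We prove expansions of every order, at every bootstrap level, with no smoothness condition on the censoring distributions. The new ingredient is a bound on characteristic functions at all polynomial frequencies, obtained by shifting a few observation times. Our second aim is to combine these expansions with the calibration idea of [3, 4, 10, 15]. This yields multiple contrast tests whose FWER is accurate to any prescribed polynomial order.

Section 2 contains the setup, the expansions and their consequence for the global test. Section 3 treats multiple tests and states the main result, Theorem 3. Section 4 discusses its scope. All proofs are in the supplement.

## 2 Statistical Inference

### 2.1 Factorial Survival Setup

We work in the model of [18]. For $i=1,\dots,k$ and $j=1,\dots,n_i$, the survival times $T_{ij}$ and censoring times $C_{ij}$ are mutually independent, with distributions depending only on $i$. One observes $X_{ij}=\min\{T_{ij},C_{ij}\}$ and $\delta_{ij}=1\{T_{ij}\le C_{ij}\}$. With $n=\sum_i n_i$, the standing assumptions are
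$$
n_i/n\to\kappa_i\in(0,1),\qquad \mathbb P(X_{i1}\ge\tau)>0,\qquad \mathbb P(T_{i1}<\tau)>0. \tag{1}
$$
The RMSTs $\mu_i=\mathbb E\min\{T_{i1},\tau\}$ form the vector $\boldsymbol\mu$. Some results also use the following condition.

**(C)** For each $i$, the law of $T_{i1}$ has a non-zero absolutely continuous component on $(0,\tau)$.

This condition permits ties, and it says nothing about the censoring.

We replace each observation with $X_{ij}\ge\tau$ by $(\tau,0)$, which changes none of the estimators. The observations then lie in $E=([0,\tau)\times\{0,1\})\cup\{(\tau,0)\}$. For a law $Q$ on $E$, put
$$
y(x)=Q(X\ge x),\qquad \nu=Q(X\in\cdot\,,\delta=1),\qquad \tilde y(x)=y(x)-\nu\{x\}.
$$
Let $S(t)=\prod_{[0,t]}(1-d\nu/y)$ be the product integral, and define
$$
a(x)=\int_x^\tau S(t)\,dt,\qquad \mu(Q)=a(0),\qquad s^2(Q)=\int\frac{a^2}{y\tilde y}\,d\nu ,
$$
with $0/0=0$. For a tuple $Q=(Q_1,\dots,Q_k)$, write $\boldsymbol\mu(Q)=(\mu(Q_i))_i$ and $\boldsymbol\Sigma(Q)=\operatorname{diag}\big((n/n_i)s^2(Q_i)\big)$.

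The symbol $\mathbb P_Q$ refers to independent samples of sizes $n_i$ from the $Q_i$, and $\widehat Q$ is the tuple of their empirical laws. The true tuple is $P$. Then $\boldsymbol\mu=\boldsymbol\mu(P)$, and the estimators of [18] are $\widehat{\boldsymbol\mu}=\boldsymbol\mu(\widehat P)$ and $\widehat{\boldsymbol\Sigma}=\boldsymbol\Sigma(\widehat P)=\operatorname{diag}(\widehat\sigma_i^2)$. The limit of $\widehat{\boldsymbol\Sigma}$ is $\boldsymbol\Sigma=\operatorname{diag}(\sigma_i^2)$, where $\sigma_i^2=s^2(P_i)/\kappa_i>0$. The groupwise bootstrap is sampling under $\mathbb P_{\widehat P}$, and its statistics carry a star.

### 2.2 The Wald-Type Test Statistic and its Higher-Order Behaviour

For a non-zero matrix $\mathbf H$ with $k$ columns, the hypothesis $\mathcal H_0:\mathbf H\boldsymbol\mu=\mathbf c$ is tested with
$$
W_n(\mathbf H,\mathbf c)=n(\mathbf H\widehat{\boldsymbol\mu}-\mathbf c)'(\mathbf H\widehat{\boldsymbol\Sigma}\mathbf H')^+(\mathbf H\widehat{\boldsymbol\mu}-\mathbf c).
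$$
Under $\mathcal H_0$ and for invertible $\widehat{\boldsymbol\Sigma}$, this depends only on the row space of $\mathbf H$. We may thus take $\mathbf H$ of full row rank. The statistic is then the squared length of the first of the vectors
$$
\mathbf Y_n=\sqrt n(\mathbf H\widehat{\boldsymbol\Sigma}\mathbf H')^{-1/2}\mathbf H(\widehat{\boldsymbol\mu}-\boldsymbol\mu),\qquad
\mathbf Y_n^*=\sqrt n(\mathbf H\widehat{\boldsymbol\Sigma}^*\mathbf H')^{-1/2}\mathbf H(\widehat{\boldsymbol\mu}^*-\widehat{\boldsymbol\mu}),
$$
which we set to zero when the inverse does not exist. Let $\phi$ denote the standard normal density in any dimension.

**Theorem 1.** *Assume (C), and let $A>0$. There are finitely many polynomials $p_m(\cdot\,;Q)$, $m\ge1$, such that*
$$
\sup_{K\ \mathrm{convex}}\Big|\mathbb P(\mathbf Y_n\in K)-\int_K\phi(z)\Big\{1+\sum_m n^{-m/2}p_m(z;P)\Big\}dz\Big|=O(n^{-A}).
$$
*Outside an event of probability $O(n^{-A})$, the same holds for the conditional law of $\mathbf Y_n^*$, with $\widehat P$ in place of $P$. The polynomial $p_m$ has the parity of $m$, and its degree and coefficients are bounded in $n$ and $Q$.*

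Lemma 5 in the supplement extends this to all levels of the iterated bootstrap.

### 2.3 Groupwise Bootstrap Test

Let $\varphi_n$ be the test that compares $W_n(\mathbf H,\mathbf c)$ with the $(1-\alpha)$-quantile of $\chi^2_{\operatorname{rank}(\mathbf H)}$. Let $W_n^*(\mathbf H)$ be the Wald-type statistic of a bootstrap sample, with $\mathbf c$ replaced by $\mathbf H\widehat{\boldsymbol\mu}$. The test $\varphi_n^*$ uses the conditional quantile of $W_n^*(\mathbf H)$ instead. Both tests were shown in [18] to have level $\alpha+o(1)$.

**Theorem 2.** *Under (C) and $\mathcal H_0$, for every $\alpha\in(0,1)$,*
$$
\mathbb E\varphi_n=\alpha+O(n^{-1}),\qquad \mathbb E\varphi_n^*=\alpha+O(n^{-2}).
$$

## 3 Multiple Tests

Consider now the hypotheses $\mathcal H_{0,\ell}:\mathbf H_\ell\boldsymbol\mu=\mathbf c_\ell$, $\ell=1,\dots,L$, with non-zero matrices $\mathbf H_\ell$. Munko et al. [18] reject $\mathcal H_{0,\ell}$ when $W_n(\mathbf H_\ell,\mathbf c_\ell)$ exceeds the $(1-\beta_n)$-quantile of $W_n^*(\mathbf H_\ell)$. Here $\beta_n$ is the supremum of the local levels at which the bootstrap FWER is at most $\alpha$.

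This procedure does not inherit the rate of Theorem 2, even without Monte Carlo error.

**Proposition 1.** *Consider a $2\times2$ design with $n_i=n/4$ and $P_1=\dots=P_4$, and assume (C). Test the two main effects by the procedure of [18], using the exact bootstrap distribution. Its FWER is*
$$
\alpha+\frac{2x^2\phi(x)^2\varsigma^2}{n}+o(n^{-1}),
$$
*where $x>0$ solves $(2\Phi(x)-1)^2=1-\alpha$, and $\varsigma^2$ is the asymptotic variance of $\sqrt{n_1}(\widehat\sigma_1^2/\sigma_1^2-1)$.*

Without censoring, for instance, $\varsigma^2$ is the kurtosis of $\min\{T_{11},\tau\}$ minus one, which is positive. The constant is small at usual levels, about $0.011\varsigma^2$ for $\alpha=0.05$, but it fixes the order of the error.

The cause is that the joint limit of the local statistics depends on $\boldsymbol\Sigma$. We therefore remove this dependence before resampling.

Let $h=0$ or $h=1/\log n$. Let $\xi_1,\dots,\xi_L$ be independent of each other and of the data, with a fixed $C^\infty$ density supported in $[-1,1]$. They play no role if $h=0$. Write $F_\ell$ for the distribution function of $\chi^2_{\operatorname{rank}(\mathbf H_\ell)}$. For positive definite $\mathbf S$ and an independent $\mathbf Z\sim\mathcal N_k(\mathbf 0,\mathbf S)$, define
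$$
\Gamma(v,\mathbf S)=\mathbb P\Big(\max_\ell F_\ell\big(e^{h\xi_\ell}(\mathbf H_\ell\mathbf Z)'(\mathbf H_\ell\mathbf S\mathbf H_\ell')^+\mathbf H_\ell\mathbf Z\big)\le v\Big).
$$
For singular $\mathbf S$, put $\Gamma(v,\mathbf S)=v$. The local test statistics are
$$
U_\ell=\Gamma\Big(F_\ell\big(e^{h\xi_\ell}W_n(\mathbf H_\ell,\mathbf c_\ell)\big),\widehat{\boldsymbol\Sigma}\Big).
$$
For $h=0$, the number $1-U_\ell$ is the adjusted $p$-value of the asymptotic multiple test.

Let $U(\widehat Q,Q)$ be the value of $\max_\ell U_\ell$ computed from the sample $\widehat Q$, with $\mathbf c_\ell=\mathbf H_\ell\boldsymbol\mu(Q)$ and fresh variables $\xi_\ell$. For $u\in[0,1]$, set $\lambda_0(u,Q)=u$ and recursively
$$
G_j(u,Q)=\mathbb P_Q\big(U(\widehat Q,Q)\le\lambda_j(u,\widehat Q)\big),\qquad
\lambda_{j+1}(u,Q)=\lambda_j\big(G_j^{-1}(u,Q),Q\big). \tag{2}
$$
Here $G_j^{-1}(u,Q)=\inf\{v\in[0,1]:G_j(v,Q)\ge u\}$, with $\inf\emptyset=1$. All these functions are non-decreasing in $u$. The *$J$-fold calibrated test* rejects $\mathcal H_{0,\ell}$ if and only if
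$$
U_\ell>\lambda_J(1-\alpha,\widehat P).
$$
For $J=1$, the threshold is simply the groupwise bootstrap quantile of $\max_\ell U_\ell$. With probability tending to one, the rule reads $W_n(\mathbf H_\ell,\mathbf c_\ell)>\widehat q_\ell$, where
$$
\widehat q_\ell=e^{-h\xi_\ell}F_\ell^{-1}\Big(\Gamma^{-1}\big(\lambda_J(1-\alpha,\widehat P),\widehat{\boldsymbol\Sigma}\big)\Big).
$$

For $h=0$, we need one of two conditions on the hypotheses.

**(H1)** The row spaces of $\mathbf H_1,\dots,\mathbf H_L$ are linearly independent.

**(H2)** Each $\mathbf H_\ell$ is a single row. At every point of $\{z:(\mathbf H_\ell z)^2\le\mathbf H_\ell\boldsymbol\Sigma\mathbf H_\ell'\text{ for all }\ell\}$, the rows for which equality holds are linearly independent.

**Example 1.** Condition (H1) covers Dunnett-type contrasts and any collection of distinct main and interaction effects in a crossed design. Tukey-type contrasts satisfy (H2) if $k=3$ or if the $\sigma_i^2$ are pairwise distinct. Grand-mean-type contrasts satisfy (H2) if none of the signed sums $\sum_\ell\pm(\mathbf H_\ell\boldsymbol\Sigma\mathbf H_\ell')^{1/2}$ vanishes.

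**Theorem 3.** *Fix $\alpha\in(0,1)$ and an integer $J\ge0$. Let $\mathcal T$ index the true hypotheses. Then*
$$
\mathbb P\big(\exists\,\ell\in\mathcal T:\ U_\ell>\lambda_J(1-\alpha,\widehat P)\big)\le\alpha+\epsilon_n ,
$$
*with equality if $\mathcal T=\{1,\dots,L\}$, where $\epsilon_n=1-\alpha-G_J(1-\alpha,P)$ satisfies the following bounds.*

*(a) If $h=0$, (C) holds, and (H1) or (H2) holds, then $|\epsilon_n|=O(n^{-J-1})$.*

*(b) If $h=1/\log n$, then $|\epsilon_n|=O\big(n^{-J-1}(\log n)^C\big)$ for some constant $C$. This requires only (1) and holds for arbitrary $\mathbf H_1,\dots,\mathbf H_L$.*

*In both cases, each $\widehat q_\ell$ has the same limit in probability as the corresponding critical value of [18].*

Part (b) has exactly the distributional assumptions of Theorem 6 in [18]. The last statement shows that the gain in accuracy costs no power to first order.

**Adjusted p-values.** For $J=1$, few resamples are needed. Let $U^{*1},\dots,U^{*B}$ be conditionally independent groupwise bootstrap copies of $U(\widehat P,P)$, and put
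$$
p_\ell=\frac{1+\#\{b:U^{*b}\ge U_\ell\}}{B+1}.
$$

**Proposition 2.** *Suppose that $\alpha(B+1)$ is an integer and $B/\log n\to\infty$. Rejecting $\mathcal H_{0,\ell}$ when $p_\ell\le\alpha$ gives FWER at most $\alpha+O(n^{-2})$ in case (a), and at most $\alpha+O(n^{-2}(\log n)^C)$ in case (b). Both statements are equalities if all hypotheses are true.*

**Simultaneous confidence regions.** The sets of vectors $\mathbf c_\ell$ that are not rejected cover $\mathbf H_1\boldsymbol\mu,\dots,\mathbf H_L\boldsymbol\mu$ simultaneously with probability $1-\alpha-\epsilon_n$. With probability tending to one, they are the usual Wald regions with thresholds $\widehat q_\ell$.

## 4 Discussion

The error $o(1)$ in the main theorem of [18] can be made smaller than any given power of $n$, with the same estimators and the same limiting critical values. One level of resampling already gives order $n^{-2}$, which the original multiple test does not reach in general.

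The constants depend on the distributions, the hypotheses and $J$, so these are not finite-sample guarantees. The Gaussian probability $\Gamma$ is taken as exactly computed, as are the nested bootstrap distributions for $J\ge2$. For purely discrete data, and for configurations such as Tukey-type contrasts with $k\ge4$ equal variances, our result needs the perturbation in part (b). Like the Monte Carlo noise in the critical values of [18], this perturbation vanishes asymptotically. We have not run simulations, and the size of the gain in small samples remains to be studied.

# Supplementary Materials

## A Proofs

### A.1 Preliminaries

Throughout, $n$ is large and $c,C$ are positive constants that may change. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. An *interval of $E$* is a time interval together with a fixed value of $\delta$. We write $\|Q-Q'\|=\max_i\sup_I|Q_i(I)-Q_i'(I)|$, where $I$ runs through these intervals.

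Let $Q^{(0)}=P$, and let $Q^{(m+1)}$ be the empirical tuple of a sample from $Q^{(m)}$. Thus $Q^{(1)}=\widehat P$, and the later terms are the iterated bootstrap samples.

We use the relative Vapnik–Chervonenkis inequality [7, Theorem 5.1]. For the empirical law $\widehat R$ of $N$ draws from $R$, and a class of sets with shatter coefficient $\mathcal S$, it states that
$$
\mathbb P\Big(\sup_I\frac{|\widehat R(I)-R(I)|}{\max\{\widehat R(I),R(I)\}^{1/2}}>x\Big)\le8\,\mathcal S(2N)e^{-Nx^2/4}.
$$
For intervals, $\mathcal S$ grows polynomially. Applying the inequality at each level gives, for every fixed $m$,
$$
\max_i\sup_I\big|Q_i^{(m)}(I)^{1/2}-P_i(I)^{1/2}\big|\le Cn^{-1/2}\log n\quad\text{w.o.p.} \tag{3}
$$

We need a class of functionals that contains the RMST and is closed under forming Edgeworth coefficients. A *kernel* is a function $\theta(Q;z_1,\dots,z_p)$ of a tuple of laws and of $p\ge0$ points $z_j=(x_j,\delta_j)\in E$, built in finitely many steps by the following rules.

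- **(K1)** The functions $\delta_j$ and $1\{x_j\le x_{j'}\}$ are kernels.
- **(K2)** A $C^\infty$ function of finitely many kernels is a kernel.
- **(K3)** Integrating one argument of a kernel against some $Q_i$, or against Lebesgue measure on $[0,\tau)\times\{0\}$, gives a kernel.

Kernels are bounded and do not depend on $n$.

**Lemma 1.** *Let $\theta$ be a kernel.*

*(i) There are kernels $\theta_1,\dots,\theta_k$ such that, along $Q_s=Q+s(Q'-Q)$,*
$$
\frac d{ds}\theta(Q_s;z)=\sum_i\int\theta_i(Q_s;z,z')\,d(Q_i'-Q_i)(z').
$$
*Hence derivatives $D^p\theta$ of all orders exist, are represented by kernels, and are uniformly bounded with respect to total variation.*

*(ii) $|\theta(Q';z)-\theta(Q;z)|\le C\|Q'-Q\|$.*

*(iii) Suppose that $\theta$ has no free points and $0<x<x'<\tau$. Let $Q'$ arise from $Q$ by moving a mass $w$ in one group from $(x,\delta)$ to $(x',\delta)$. Let $\varrho$ be $x'-x$ plus all other mass, over all groups, at times in $[x,x']$. Then $|\theta(Q')-\theta(Q)|\le Cw\varrho$.*

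**Proof.** Each part is proved by induction over the construction. Part (i) follows from the chain rule, the product rule and dominated convergence.

For (ii), the rules preserve uniformly bounded variation in each time argument. A function $f$ of bounded variation satisfies
$$
\Big|\int f\,d(Q_i'-Q_i)\Big|\le C\big(\|f\|_\infty+\operatorname{TV}(f)\big)\|Q'-Q\|.
$$
This gives the step (K3), and the other steps are immediate.

For (iii), compare $\theta(Q;z)$ with $\theta(Q';z')$, where each pair $(z_j,z_j')$ is of one of two kinds. A *fixed* pair has $z_j=z_j'$ and time outside $[x,x']$. A *moving* pair is $((x,\delta),(x',\delta))$. We claim that the difference is $O(\varrho)$, and that it is $O(w\varrho)$ if no pair is moving.

The difference is zero for (K1), and (K2) preserves the claim. For (K3), split the integrating measure into three parts.

- The moved mass contributes $w\,O(\varrho)$.
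- The part outside $[x,x']$ is covered by the induction hypothesis.
- The remaining part has mass at most $\varrho$. There the integrands differ by $O(1)$, and by $O(w)$ if no pair is moving, in view of (ii).

This proves the claim. ∎

Treating the atoms and the continuous part of $\nu$ separately shows that
$$
-\log S(t)=\int_{[0,t]}\int_0^1\frac{du}{y(x)-u\,\nu\{x\}}\,d\nu(x).
$$
All denominators here and in $s^2$ are at least the mass at $(\tau,0)$. After smooth cut-offs, $S$, $a$, $\mu(Q_i)$ and $s^2(Q_i)$ therefore agree with kernels near $P$. Fix a small ball $\mathcal U=\{Q:\|Q-P\|\le c\}$ inside this region, on which all $s^2(Q_i)$ are bounded away from zero. In Lemmas 2–5, $\boldsymbol\mu$ denotes the globally defined kernel version.

Differentiating the last display shows that the derivative of $\mu$ at a law $Q$ is represented by the usual influence function
$$
\psi_Q(x,\delta)=\int_{[0,x]}\frac{a}{y\tilde y}\,d\nu-\delta\,\frac{a(x)}{\tilde y(x)}. \tag{4}
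$$
This is the integral of $-a/\tilde y$ against the counting-process martingale of one observation. The expected predictable variation of that martingale is $(\tilde y/y)\,d\nu$. Hence $\psi_Q$ has mean zero and variance $s^2(Q)$ under $Q$.

A functional is *regular* if, on $\mathcal U$, it has the form
$$
g_n\big(v,\theta_1(Q),\dots,\theta_p(Q)\big).
$$
Here $v$ is a parameter in a fixed compact box, and the $\theta_j$ are fixed kernels without free points. The functions $g_n$ are $C^\infty$ on the whole Euclidean space, and each derivative, including that of order zero, is bounded uniformly in $n$. We use this form to define the functional outside $\mathcal U$.

Regularity is preserved by smooth composition, by differentiation and integration in the parameters, and by substituting regular functionals for parameters.

*In case (b) of Theorem 3 only*, the bound for each derivative may be a power of $\log n$. Lemmas 2 and 3 then hold with the same proofs, with an additional power of $\log n$ in Lemma 2. Lemmas 4 and 5 are not used in that case.

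**Lemma 2.** *Let $\vartheta$ be regular, $p\ge1$ an integer and $q$ an even integer. Uniformly in $Q$, $v$ and $s\in[0,1]$,*
$$
\mathbb E_Q\big|D^p\vartheta\big(Q+s(\widehat Q-Q)\big)[(\widehat Q-Q)^p]\big|^q=O(n^{-pq/2}).
$$

**Proof.** Write $\widehat Q-Q=\sum_{i,j}n_i^{-1}\zeta_{ij}$, where $\zeta_{ij}$ is the point mass at the $j$th observation of group $i$ minus $Q_i$, placed in coordinate $i$. Put $N=pq$ and $Q_s=Q+s(\widehat Q-Q)$. The $q$th power is $\Lambda(Q_s)[(\widehat Q-Q)^N]$ for an $N$-linear form $\Lambda$ with bounded derivatives. Expand it into a sum over $N$-tuples of indices $(i,j)$.

Consider a tuple in which $N_1$ indices occur exactly once. For a subset $\mathcal A$ of these indices, obtain $Q_s^{\mathcal A}$ by deleting the corresponding $\zeta_{ij}$ from $Q_s$. This is again a tuple of laws. If $\mathcal A\ne\emptyset$, then $\Lambda(Q_s^{\mathcal A})[\zeta,\dots]$ has mean zero, by independence. Therefore
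$$
\mathbb E\,\Lambda(Q_s)[\zeta,\dots]=\mathbb E\sum_{\mathcal A}(-1)^{|\mathcal A|}\Lambda(Q_s^{\mathcal A})[\zeta,\dots]=O(n^{-N_1}),
$$
because the sum is an $N_1$-fold difference with steps of total variation $O(1/n)$. There are $O(n^{(N+N_1)/2})$ such tuples, each with weight $O(n^{-N})$. The total is $O(n^{-N/2})$. ∎

### A.2 Proof of Theorem 1

Let $\mathbf M(v,Q)$ be a $d\times k$ matrix of regular functionals. We study
$$
\mathbf Y=\sqrt n\,\mathbf M(v,\widehat Q)\big(\boldsymbol\mu(\widehat Q)-\boldsymbol\mu(Q)\big),\qquad
\mathbf V=\mathbf M(v,Q)\boldsymbol\Sigma(Q)\mathbf M(v,Q)', \tag{5}
$$
and write $\varphi_Q(t)=\mathbb E_Qe^{\mathrm it'\mathbf Y}$. We call $\mathbf M$ *non-degenerate* if $\mathbf M\mathbf M'\ge c\mathbf I$ on $\mathcal U$, uniformly in $v$ and $n$.

**Lemma 3.** *For every $A$, there are finitely many polynomials $\pi_m$, $m\ge1$, with regular coefficients and the parity of $m$, such that*
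$$
\varphi_Q(t)=e^{-t'\mathbf Vt/2}\Big\{1+\sum_m n^{-m/2}\pi_m(\mathrm it)\Big\}+O(n^{-A}) \tag{6}
$$
*uniformly in $Q\in\mathcal U$, $v$ and $|t|\le n^{1/10}$. For non-degenerate $\mathbf M$, this extends to $|t|\le n^{2/5}$.*

**Proof.** Put $\omega=n^{-1/2}$, $\kappa_{in}=n_i/n$ and $\mathbb G=\sqrt n(\widehat Q-Q)$. By Taylor's formula and Lemma 2,
$$
\mathbf Y=\sum_{p=1}^{p_0}\omega^{p-1}\Lambda_p[\mathbb G^p]+O(\omega^{p_0})
$$
in every $L^q$, for any $p_0$. The $\Lambda_p$ are $p$-linear forms, and each $\Lambda_p[\mathbb G^p]$ is bounded in every $L^q$. The linear term is
$$
\mathbf Y_0=\omega\sum_{i,j}\chi_{ij},\qquad \chi_{ij}=\kappa_{in}^{-1}\mathbf M(v,Q)\mathbf e_i\,\psi_{Q_i}(X_{ij},\delta_{ij}),
$$
where $\mathbf e_i$ is the $i$th unit vector. It is centred with covariance $\mathbf V$.

For $|t|\le n^{2/5}$ we have $\omega|t|\le n^{-1/10}$. Expand $e^{\mathrm it'(\mathbf Y-\mathbf Y_0)}$ to a sufficiently high fixed order. Up to $O(n^{-A})$, this writes $\varphi_Q(t)$ as $\mathbb E_Qe^{\mathrm it'\mathbf Y_0}$ plus finitely many terms
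$$
\omega^{N-p}(\mathrm it)^{\mathbf p}\,\mathbb E_Q\big\{e^{\mathrm it'\mathbf Y_0}\Lambda[\mathbb G^N]\big\}.
$$
Here $\mathbf p$ is a multi-index of order $p\ge1$, $N\ge2p$, and $\Lambda$ is a constant times a product of coordinates of the forms above. We include the leading term as the case $N=p=0$.

Insert $\mathbb G=\omega\sum\kappa_{in}^{-1}\zeta_{ij}$, and sort the index tuples by their group labels and their pattern of equalities. A pattern with $N_0$ distinct indices, $N_{0i}$ of them in group $i$, contributes
$$
\omega^{2N-2N_0-p}(\mathrm it)^{\mathbf p}\,b(\omega^2)\,\beta(\omega t)\prod_i\varphi_i(\omega t)^{n_i-N_{0i}}. \tag{7}
$$
In this formula, $\varphi_i$ is the characteristic function of $\chi_{i1}$. The polynomial $b$ comes from counting tuples, and its coefficients are polynomials in the $\kappa_{in}^{\pm1}$. Finally,
$$
\beta(t)=\mathbb E_Q\Big\{\Lambda[\zeta,\dots]\prod e^{\mathrm it'\chi_{ij}}\Big\},
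$$
with the product over the $N_0$ distinct indices.

For an index that occurs once, centring allows us to replace $e^{\mathrm it'\chi_{ij}}$ by $e^{\mathrm it'\chi_{ij}}-1$. At least $2N_0-N$ indices occur once, so $\beta$ vanishes at zero to at least this order.

Since $n_i=\kappa_{in}\omega^{-2}$, the cumulant series shows that the last product in (7) equals
$$
e^{-t'\mathbf Vt/2}\exp\Big\{\sum_{m\ge1}\omega^m\tilde\pi_m(\mathrm it)\Big\},
$$
with polynomials $\tilde\pi_m$ of degree at most $m+2$. For $|t|\le n^{1/10}$, we have $\omega(1+|t|)^3=O(n^{-1/5})$. Thus all factors can be Taylor expanded with total error $O(n^{-A})$.

The lowest power of $\omega$ arising from (7) is at least $N-p$, which is positive except for the leading term. Moreover, (7) is invariant under $(\omega,t)\mapsto(-\omega,-t)$, which gives the parity. The coefficients are polynomials in the $\kappa_{in}^{\pm1}$, in derivatives of the functions $g_n$, and in $Q$-integrals of products of kernels. Hence they are regular.

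Finally, let $\mathbf M$ be non-degenerate and $n^{1/10}\le|t|\le n^{2/5}$. The last product in (7) then has modulus at most $e^{-c|t|^2}$, and the other factors grow at most polynomially. Both sides of (6) are therefore $O(n^{-A})$. ∎

The next lemma is the main step. Conditioning on all but a few observations is a standard device for symmetric statistics [6, 11], and so is splitting off a component of a distribution. We let these few observations jump over a distance adapted to the frequency, and we control their interaction by Lemma 1(iii).

**Lemma 4.** *Assume (C), and let $\mathbf M$ be non-degenerate. For all $A$ and $m\ge0$, w.o.p.,*
$$
\sup_v\ \sup_{n^{2/5}\le|t|\le n^A}|\varphi_{Q^{(m)}}(t)|\le n^{-A}.
$$

**Proof.** Fix $v$ and $t$, and suppress $v$. Choose a group $i$ with $|t'\mathbf M(P)\mathbf e_i|\ge c|t|$. All bounds below are uniform in $v$ and $t$.

*Step 1: Two sets of time points.* Let $f_1$ and $f_0$ be the densities of the absolutely continuous parts of $P_i$ on $\{\delta=1\}$ and $\{\delta=0\}$. By (C) and (1), $f_1\ge c$ on a set $D_0\subset(0,\tau)$ of positive Lebesgue measure. By (4), for almost every $x$,
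$$
\partial_x\psi_{P_i}(x,0)=\frac{af_1}{y^2},\qquad
\partial_x\psi_{P_i}(x,1)=\frac Sy-\frac{af_0}{y^2}.
$$
If $f_0>0$ on a subset of $D_0$ of positive measure, put $\delta^\circ=0$. Otherwise put $\delta^\circ=1$. In either case, $f_{\delta^\circ}$ and $\partial_x\psi_{P_i}(\cdot,\delta^\circ)$ are both positive on a set of positive measure.

Monotone functions have finite derivatives almost everywhere. By countable exhaustion, there are thus a set $D_1\subset(0,\tau)$ of positive measure and $b_0>0$ such that, for $x\in D_1$ and $0<b\le b_0$,
$$
\begin{gathered}
f_{\delta^\circ}(x)\ge c,\qquad cb\le\psi_{P_i}(x+b,\delta^\circ)-\psi_{P_i}(x,\delta^\circ)\le Cb,\\
\sum_{i'}P_{i'}\big(X\in[x,x+b]\big)\le Cb.
\end{gathered}\tag{8}
$$
Translation is continuous in $L^1$. After decreasing $b_0$, the set $D\cap(D-b)$ therefore has at least half the measure of $D$, for $D\in\{D_0,D_1\}$ and $b\le b_0$.

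*Step 2: Reduction to the original observations.* For $m\ge1$, let $Q=Q^{(m)}$, and let $Q',Q''$ be conditionally independent copies of $Q^{(m+1)}$. For $m=0$, let $Q=Q''=P$ and $Q'=\widehat P$. Put
$$
F=\sqrt n\,t'\Big\{\mathbf M(Q')\big(\boldsymbol\mu(Q')-\boldsymbol\mu(Q)\big)-\mathbf M(Q'')\big(\boldsymbol\mu(Q'')-\boldsymbol\mu(Q)\big)\Big\}.
$$
Then $\mathbb Ee^{\mathrm iF}$ equals $\mathbb E|\varphi_Q(t)|^2$ if $m\ge1$, and $\varphi_P(t)$ if $m=0$. It suffices to prove
$$
\mathbb Ee^{\mathrm iF}=O(n^{-A'})\quad\text{for every }A'. \tag{9}
$$
Indeed, $\varphi_Q$ is Lipschitz in $(t,v)$ with constant $O(n^{A+1})$. The lemma then follows from Markov's inequality and a union bound over a net of polynomial size.

Generate the resamples by drawing indices, independently of the data. For $m\ge1$, call an original observation of group $i$ *eligible* if its index has multiplicities $1,1,0$ in $Q,Q',Q''$. For $m=0$, all observations of group $i$ are eligible.

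W.o.p. there are at least $cn$ eligible observations. To see this, note that an index of multiplicity one is drawn exactly once at the next level with probability at least $c$. The same holds for not being drawn at all. Changing one draw changes the number of such indices by at most two. The bounded differences inequality can thus be applied level by level. From now on, we condition on multiplicities with this property.

*Step 3: Switches.* Put $s=|t|/\sqrt n\ge n^{-1/10}$, and choose parameters as follows.

| | Range | $(D,\delta)$ | $b$ | $\eta$ |
|---|---|---|---|---|
| Case I | $s\le n^{9/10}$ | $(D_1,\delta^\circ)$ | $b_0\min\{1,1/s\}$ | $(nb)^{-1/2}\log^2n$ |
| Case II | $s>n^{9/10}$ | $(D_0,1)$ | $n^{-1/5}/s$ | $n^{-1/2}\log^2n$ |

Let $\gamma=sb\in[n^{-1/5},b_0]$ and $N=\lceil\gamma^{-2}\log^2n\rceil$. Direct substitution gives
$$
N\le\sqrt n,\qquad N\gamma\eta=O(n^{-1/20}\log^4n),\qquad\text{and in Case I,}\quad N/n=O(\eta b). \tag{10}
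$$

Let $x$ be uniform on $D\cap(D-b)$, and let $\varepsilon$ be independent and uniform on $\{0,1\}$. The density of $x+\varepsilon b$ is at most $C$ and vanishes outside $D$. Thus $P_i$ is a mixture in which the law of $(x+\varepsilon b,\delta)$ has a fixed positive weight.

W.o.p. at least $N$ eligible observations come from this component. Select the first $N$ of them, and write them as $(x_j+\varepsilon_jb,\delta)$. We call the $\varepsilon_j$ *switches* and put $I_j=[x_j,x_j+b]$.

In Case I, keep all switches. In Case II, keep switch $j$ only if $I_j$ contains no unselected observation time of any group and meets no other $I_{j'}$.

W.o.p. at least $N/2$ switches are kept. To prove this in Case II, reveal the $x_j$ successively, given the unselected observations. Call $I_j$ bad if it contains an unselected time or meets an earlier interval. This has conditional probability at most $Cnb\le Cn^{-1/10}$, so w.o.p. at most $N/6$ intervals are bad. The other intervals are disjoint and of equal length, so each bad interval meets at most two of them.

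Now condition on everything except the kept switches. These remain independent and uniform on $\{0,1\}$. We may assume that (3) holds for $Q,Q',Q''$ in at least one position of the switches, since this event is determined by the conditioning and holds w.o.p.

By (10), all three tuples are then within $O(\eta)$ of $P$ in every position. In Case I, (3), (8) and (10) give more. For each interval $I$ of $E$ with times in some $I_j$, and each group $i'$,
$$
|Q_{i'}(I)-P_{i'}(I)|+|Q'_{i'}(I)-P_{i'}(I)|=O(\eta b). \tag{11}
$$
These bounds extend to convex combinations of positions.

*Step 4: The effect of one switch.* Turn $\varepsilon_j$ from $0$ to $1$, with the other switches in any position. We claim that $\mu(Q_i')$, and also $\mu(Q_i)$ if $m\ge1$, changes by
$$
n_i^{-1}\{\Delta_j+O(\eta b)\},\qquad cb\le\Delta_j\le Cb, \tag{12}
$$
where $\Delta_j$ does not depend on the position. Write $x=x_j$ and $x'=x_j+b$.

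In Case I, the change is $n_i^{-1}$ times the average of $\psi_R(x',\delta)-\psi_R(x,\delta)$ over the laws $R$ on the segment between the two positions. By (4), this increment equals
$$
\int_{(x,x']}\frac a{y\tilde y}\,d\nu+\delta\left\{\frac{\int_x^{x'}S(u)\,du}{\tilde y(x')}-\frac{a(x)\{\tilde y(x)-\tilde y(x')\}}{\tilde y(x)\tilde y(x')}\right\}.
$$
Replace $R$ by $P_i$. By Lemma 1(ii), the functions $S,a,y,\tilde y$ change uniformly by $O(\eta)$. By (8) and (11), the masses of subintervals of $I_j$, and hence $\tilde y(x)-\tilde y(x')$, are $O(b)$ and change by $O(\eta b)$. Since $a/(y\tilde y)$ has bounded variation, the increment changes by $O(\eta b)$. Thus (12) holds, with $\Delta_j$ the increment in (8).

In Case II, an event moves across an interval containing no other observation. The Kaplan–Meier curve changes only on $[x,x')$, where it increases by $n_i^{-1}S(x-)/y(x)$. Thus (12) holds with $\Delta_j=bS(x-)/y(x)$, evaluated at $P_i$.

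In both cases, Lemma 1(iii) applies with $\varrho=O(b)$, so $\mathbf M(Q')$ changes by $O(b/n)$. In $F$, this change is multiplied by $\boldsymbol\mu(Q')-\boldsymbol\mu(Q)=O(\eta)$. The tuple $Q''$ does not change, and both $\mathbf M(Q')$ and $\mathbf M(Q'')$ equal $\mathbf M(P)+O(\eta)$.

For $m\ge1$, the leading changes of $\boldsymbol\mu(Q')$ and $\boldsymbol\mu(Q)$ cancel in the first term of $F$, and the change of $\boldsymbol\mu(Q)$ remains in the second. For $m=0$, the change of $\boldsymbol\mu(Q')$ remains in the first. In either case, $F$ changes by
$$
u_j+O(\gamma\eta),\qquad u_j=\sqrt n\,n_i^{-1}\,t'\mathbf M(P)\mathbf e_i\,\Delta_j .
$$
Here $c\gamma\le|u_j|\le C\gamma\le\pi$, provided $b_0$ was chosen small enough.

*Step 5: Averaging over the switches.* By Step 4 and (10),
$$
F(\varepsilon)=F(0)+\sum_ju_j\varepsilon_j+R(\varepsilon),\qquad \max|R|=O(n^{-1/20}\log^4n).
$$
The tuples $Q,Q'$ are affine in $\varepsilon$ and move by $O(N/n)=O(n^{-1/2})$ in total variation. By Lemma 1(i) and Taylor's formula, $F$ is therefore within $O(|t|\,n^{-p/2})$ of a polynomial in $\varepsilon$ of degree $p$, for any fixed $p$. The same is true of $R$.

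Truncating the exponential series shows that $e^{\mathrm iR}$ is within $O(n^{-A'})$ of a polynomial of some fixed degree $p'$. This polynomial is bounded on the cube. It is thus a combination of at most $(N+1)^{p'}$ characters $\prod_{j\in\mathcal A}(-1)^{\varepsilon_j}$ with $|\mathcal A|\le p'$, and its coefficients are bounded. For each character,
$$
\Big|\mathbb E_\varepsilon\, e^{\mathrm i\sum_j u_j\varepsilon_j}\prod_{j\in\mathcal A}(-1)^{\varepsilon_j}\Big|
\le\prod_{j\notin\mathcal A}\cos(u_j/2)\le e^{-c\gamma^2(N/2-p')}\le Ce^{-c\log^2n}.
$$
This proves (9). ∎

**Lemma 5.** *Assume (C), and let $\mathbf M$ be non-degenerate. Let $\Psi_Q$ be the signed measure whose characteristic function is the main term of (6). For every $A$, if enough terms are included, then for each $m\ge0$ and $Q=Q^{(m)}$, w.o.p.,*
$$
\sup_v\ \sup_{K\ \mathrm{convex}}|\mathbb P_Q(\mathbf Y\in K)-\Psi_Q(K)|=O(n^{-A}).
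$$

**Proof.** We have $|\mathbf Y|\le C\sqrt n$, and the density of $\Psi_Q$ is bounded by a multiple of a fixed spherical normal density. We may therefore intersect $K$ with the ball of radius $n$.

Mollification gives smooth functions $0\le f_-\le1_K\le f_+\le1$ that differ only within distance $n^{-A}$ of $\partial K$. Their Fourier transforms satisfy
$$
|\widehat f_\pm(t)|\le C_pn^d(1+n^{-A}|t|)^{-p}\quad\text{for every }p.
$$
The normal measure of the $\epsilon$-neighbourhood of the boundary of a convex set is $O(\epsilon)$, uniformly over such sets [5, Corollary 3.2]. Hence $\int(f_+-f_-)\,d|\Psi_Q|=O(n^{-A})$.

Now compute $\mathbb E_Qf_\pm(\mathbf Y)-\int f_\pm\,d\Psi_Q$ by Fourier inversion. The range $|t|>n^{A+1}$ contributes $O(n^{-A})$ for large $p$. The range $|t|\le n^{A+1}$ contributes $O(n^{-A})$ by Lemmas 3 and 4, applied with a sufficiently large exponent. ∎

**Proof of Theorem 1.** Apply Lemma 5 with $m=0,1$ and $\mathbf M(Q)=(\mathbf H\boldsymbol\Sigma(Q)\mathbf H')^{-1/2}\mathbf H$, for which $\mathbf V=\mathbf I$. The cut-offs matter only if $\widehat Q\notin\mathcal U$. By (3) and Markov's inequality, this has conditional probability $O(n^{-A})$ w.o.p. ∎

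### A.3 Proofs of Theorems 2 and 3

We take all $\mathbf H_\ell$ of full row rank. Case (b) uses the classical fact that expansions for smooth test functions need no Cramér condition [12].

**Lemma 6.** *Assume case (a) or (b) of Theorem 3. Let $\lambda(v,Q)$ be regular, with values in a fixed compact subset of $(0,1)$. For every $A$, there is a regular $R$ such that, for each $m\ge0$ and $Q=Q^{(m)}$, w.o.p. and uniformly in $v$,*
$$
\mathbb P_Q\big(U(\widehat Q,Q)\le\lambda(v,\widehat Q)\big)=\lambda(v,Q)+n^{-1}R(v,Q)+O(n^{-A}).
$$

**Proof.** For $w\in(0,1)$ and diagonal $\mathbf S$ near $\boldsymbol\Sigma$, let $\mathbf B(w,\mathbf S)$ be the matrix with row blocks
$$
F_\ell^{-1}(w)^{-1/2}(\mathbf H_\ell\mathbf S\mathbf H_\ell')^{-1/2}\mathbf H_\ell .
$$
Define the even function $f(z)=\prod_\ell\mathbb P(e^{h\xi_\ell}|z_\ell|^2\le1)$, where the $z_\ell$ are the corresponding blocks of $z$. Then
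$$
\Gamma(w,\mathbf S)=\mathbb Ef\big(\mathbf B(w,\mathbf S)\mathbf S^{1/2}\mathbf N\big),\qquad \mathbf N\sim\mathcal N_k(\mathbf 0,\mathbf I).
$$

*The form of $f$.* In case (b), $f$ is smooth, has uniformly bounded support, and has derivatives bounded by powers of $\log n$. In case (a) with (H1), $f$ is the indicator of a fixed product of balls, and $\mathbf B$ has full row rank.

In case (a) with (H2), consider $K=\{z:f(\mathbf Bz)=1\}$ modulo the common null space of the rows. This is a simple polytope. Its collections of simultaneously active constraints do not depend on $w$, which only rescales it. They are also unchanged for $\mathbf S$ near $\boldsymbol\Sigma$: infeasible collections stay infeasible by compactness, and feasible ones stay feasible by linear independence. We take $\mathcal U$ small enough for this to apply to all $\boldsymbol\Sigma(Q)$, $Q\in\mathcal U$.

The Brianchon–Gram identity [2] states that
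$$
1_K=\sum_{\mathcal F}(-1)^{\dim\mathcal F}1_{K_{\mathcal F}}.
$$
The sum is over all non-empty faces, including $K$, and $K_{\mathcal F}$ is defined by the constraints active on $\mathcal F$. Thus $f(\mathbf Bz)$ is a constant plus a fixed signed sum of indicators of translated orthants. Each orthant involves a submatrix of $\mathbf B$ of full row rank, and the orthants occur in opposite pairs.

*The inverse of $\Gamma$.* In all three situations, these descriptions show that $\Gamma$ is smooth in $(w,\mathbf S)$. For $w$ in a compact set, its derivatives satisfy the bounds required for regularity.

Moreover, $\partial_w\Gamma\ge c$ on such a set. Indeed, given the $\xi_\ell$, the event defining $\Gamma$ is
$$
\mathbf N\in K_w=\{z:|\Pi_\ell z|^2\le e^{-h\xi_\ell}F_\ell^{-1}(w)\text{ for all }\ell\},
$$
with non-zero orthogonal projections $\Pi_\ell$. For small $\epsilon>0$, we have $K_{w+\epsilon}\supset(1+c\epsilon)K_w$. In every unit direction $e$ with $|\Pi_1e|\ge1/2$, the radius of $K_w$ lies between two positive constants. Polar coordinates now show that the probability increases by at least $c\epsilon$.

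Also, $\Gamma$ tends to $0$ and $1$ as $w$ does, uniformly in $\mathbf S$ and $h$. By the implicit function theorem,
$$
\mathbf M(v,Q)=\mathbf B\Big(\Gamma^{-1}\big(\lambda(v,Q),\boldsymbol\Sigma(Q)\big),\boldsymbol\Sigma(Q)\Big)
$$
is regular. With this matrix in (5), the probability in the lemma is w.o.p. equal to $\mathbb E_Qf(\mathbf Y)+O(n^{-A})$.

*The expansion.* In case (a), apply Lemma 5 to the product of balls, or to each orthant. In case (b), use Fourier inversion and Lemma 3. There, the integral of $|\widehat f|$ over $|t|>n^{1/10}$ is smaller than every power of $n$, so neither (C) nor non-degeneracy is needed.

The leading term is $\mathbb Ef(\mathbf M\boldsymbol\Sigma(Q)^{1/2}\mathbf N)=\lambda(v,Q)$. The terms with odd powers of $n^{-1/2}$ vanish by symmetry. The other terms are linear in the coefficients of the polynomials in (6). In case (a), their weights are integrals of derivatives of non-degenerate normal densities over fixed sets. In case (b), the weights are $\mathbb E(\partial^{\mathbf p}f)(\mathbf M\boldsymbol\Sigma(Q)^{1/2}\mathbf N)$. All of them are regular. ∎

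**Proof of Theorem 3.** A false rejection implies $U(\widehat P,P)>\lambda_J(1-\alpha,\widehat P)$, and the two events coincide if all hypotheses are true. The latter event has probability $\alpha+\epsilon_n$.

We prove the following by induction on $j$. For every $A$ and every compact interval $I\subset(0,1)$, there are regular $a_j,r_j$ such that, for each $m\ge0$ and $Q=Q^{(m)}$, w.o.p. and uniformly in $u\in I$,
$$
\begin{aligned}
\lambda_j(u,Q)&=u+n^{-1}a_j(u,Q)+O(n^{-A}),\\
G_j(u,Q)&=u+n^{-j-1}r_j(u,Q)+O(n^{-A}).
\end{aligned}\tag{13}
$$
For $j=0$, this is Lemma 6.

Assume (13) for $j$, with exponent $A+2$ and on a slightly larger interval. Write $\rho_n=n^{-j-1}$. Let $\tilde\lambda(u,Q)=u+n^{-1}a_j(u,Q)$, cut off smoothly outside the larger interval so that its values stay in a compact subset of $(0,1)$.

The map $u\mapsto u+\rho_nr_j(u,Q)$ has an inverse of the form $u+\rho_nb(u,Q)$, with $b$ regular. Since $G_j$ is non-decreasing,
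$$
G_j^{-1}(u,Q)=u+\rho_nb(u,Q)+O(n^{-A-2})\quad\text{on }I.
$$
By (2), it follows that
$$
\lambda_{j+1}(u,Q)=\tilde\lambda\big(u+\rho_nb(u,Q),Q\big)+o(n^{-A-1}). \tag{14}
$$
This proves the first line of (13) for $j+1$.

For the second line, apply Lemma 6 to the family $\tilde\lambda(w+\epsilon b(u,Q),Q)$ with parameters $(u,w,\epsilon)\in I\times[0,1]^2$. We obtain
$$
\begin{aligned}
&\mathbb P_Q\Big(U(\widehat Q,Q)\le\tilde\lambda\big(w+\epsilon b(u,\widehat Q),\widehat Q\big)\Big)\\
&\qquad=\tilde\lambda\big(w+\epsilon b(u,Q),Q\big)+n^{-1}R(u,w,\epsilon,Q)+O(n^{-A}).
\end{aligned}\tag{15}
$$
Since this is uniform in the parameters, we may evaluate it along the path
$$
w_s=u+(1-s)\rho_nb(u,Q),\qquad \epsilon_s=s\rho_n,\qquad 0\le s\le1 .
$$
The first term on the right of (15) is constant along this path.

Use (13) and (14) at level $m+1$. By Markov's inequality, their conditional failure probability given $Q$ is w.o.p. $O(n^{-A})$. Up to $o(n^{-A-1})$, the threshold on the left of (15) thus equals $\lambda_j(w_0,\widehat Q)$ at $s=0$, and $\lambda_{j+1}(u,\widehat Q)$ at $s=1$.

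The derivative of $\tilde\lambda$ in its first argument is at least $1/2$ in the relevant range. The exact thresholds can therefore be bracketed by changing $w$ by $\pm n^{-A-1}$, which changes the right side of (15) by $O(n^{-A})$. Hence the left side is $G_j(w_0,Q)+O(n^{-A})=u+O(n^{-A})$ at $s=0$, and $G_{j+1}(u,Q)+O(n^{-A})$ at $s=1$. Subtraction gives
$$
G_{j+1}(u,Q)=u+n^{-j-2}\int_0^1\big\{\partial_\epsilon R-b(u,Q)\,\partial_wR\big\}(u,w_s,\epsilon_s,Q)\,ds+O(n^{-A}).
$$
The integral is regular, which completes the induction. Taking $j=J$, $m=0$ and $A=J+1$ in (13) proves (a) and (b).

Finally, (13) with $m=1$ gives $\lambda_J(1-\alpha,\widehat P)\to1-\alpha$ in probability. Let $\Gamma_0$ denote $\Gamma$ with $h=0$. The function $\Gamma(\cdot,\widehat{\boldsymbol\Sigma})$ converges pointwise in probability to $\Gamma_0(\cdot,\boldsymbol\Sigma)$, which is continuous and strictly increasing. Therefore
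$$
\widehat q_\ell\to F_\ell^{-1}\big(\Gamma_0^{-1}(1-\alpha,\boldsymbol\Sigma)\big)
$$
in probability. This is the limit obtained in the proof of Theorem 6 in [18]. ∎

**Proof of Theorem 2.** For $L=1$ and $h=0$, condition (H1) holds and $\Gamma(v,\mathbf S)=v$. The tests with $J=0$ and $J=1$ are then $\varphi_n$ and $\varphi_n^*$, so Theorem 3(a) applies. ∎

### A.4 Proof of Proposition 1

The two contrasts are $(1,1,-1,-1)$ and $(1,-1,1,-1)$. Let $\mathbf Y=(Y_1,Y_2)'$ consist of their centred and studentized estimators. Their Gaussian correlation under $Q$ is
$$
\rho(Q)=\frac{s^2(Q_1)-s^2(Q_2)-s^2(Q_3)+s^2(Q_4)}{\sum_is^2(Q_i)},
$$
so $\rho(P)=0$. The four groups are identically distributed, and $(1,-1,-1,1)$ is orthogonal to both contrasts. Hence $\sqrt n\,\rho(\widehat P)$ is asymptotically $\mathcal N(0,\varsigma^2)$ and asymptotically independent of $\mathbf Y$.

Let $g(z,\rho)$ be the probability of $[-z,z]^2$ under a standard bivariate normal law with correlation $\rho$. Mehler's expansion gives
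$$
g(z,\rho)=(2\Phi(z)-1)^2+2z^2\phi(z)^2\rho^2+O(\rho^4).
$$
The solution of $g(z,\rho)=1-\alpha$ is therefore $z(\rho)=x-b\rho^2+O(\rho^4)$, where $b\,\partial_zg(x,0)=2x^2\phi(x)^2$.

Apply Lemma 5 with constant thresholds as parameters. The marginal and joint distribution functions of $|Y_1|,|Y_2|$ equal their Gaussian versions plus $n^{-1}$ times regular functionals, up to $O(n^{-A})$. Invert the marginal expansions, insert them into the joint one, and solve for the local level. By monotonicity, as in the derivation of (14), the square roots of the critical values of [18] are w.o.p. equal to $x_\ell(\widehat P)+O(n^{-A})$, where
$$
x_\ell(Q)=z(\rho(Q))+n^{-1}R_\ell(Q)
$$
with $R_\ell$ regular. The same expansions at $Q=P$ give
$$
\mathbb P\big(|Y_\ell|\le x_\ell(P),\ \ell=1,2\big)=1-\alpha+O(n^{-A}). \tag{16}
$$

Compare the two vectors of the form (5) with coordinates
$$
Y_\ell^{(1)}=\frac{Y_\ell}{x_\ell(\widehat P)},\qquad
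Y_\ell^{(2)}=\frac{Y_\ell}{x_\ell(P)-b\varsigma^2/n},
$$
using the cut-off versions of all functionals. By Lemma 2,
$$
n(\mathbf Y^{(1)}-\mathbf Y^{(2)})=bx^{-2}\,\mathbf Y\,\{n\rho(\widehat P)^2-\varsigma^2\}+o(1)\quad\text{in }L^2,
$$
and the right side is bounded in $L^2$. By asymptotic independence, the two characteristic functions differ by $o(1/n)$ at every fixed $t$.

Both covariance matrices $\mathbf V$ are $x^{-2}\mathbf I+O(1/n)$. Up to $o(1/n)$ in total variation, the difference of the two measures $\Psi_P$ therefore has the density of $\mathcal N(\mathbf 0,x^{-2}\mathbf I)$ times a polynomial of bounded degree. Its Fourier transform is pointwise $o(1/n)$, so the coefficients of this polynomial are $o(1/n)$. By Lemma 5, the two vectors fall in $[-1,1]^2$ with probabilities that differ by $o(1/n)$.

For $\mathbf Y^{(1)}$, this probability is one minus the FWER, up to $O(n^{-A})$. For $\mathbf Y^{(2)}$, (16) and the expansion with constant thresholds show that it is
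$$
1-\alpha-b\,\partial_zg(x,0)\,\varsigma^2/n+o(1/n).
$$
This proves the proposition. ∎

### A.5 Proof of Proposition 2

We use the order-statistic argument of Hall [13]. Put $b_0=(1-\alpha)(B+1)$. We have $p_\ell\le\alpha$ if and only if $U_\ell$ exceeds the $b_0$th smallest of the $U^{*b}$.

By the quantile transformation, this order statistic can be represented as $G_0^{-1}(\beta,\widehat P)=\lambda_1(\beta,\widehat P)$. Here $\beta$ is the $b_0$th smallest of $B$ independent uniform variables, independent of the data and of the $\xi_\ell$. The FWER is thus at most $1-\mathbb EG_1(\beta,P)$, with equality if all hypotheses are true.

We have $\mathbb E\beta=1-\alpha$. By Hoeffding's inequality, $\beta$ leaves a fixed compact neighbourhood of $1-\alpha$ with probability at most $2e^{-cB}=o(n^{-2})$. The claim follows from (13) with $j=1$ and $m=0$. ∎

### A.6 Verification of Example 1

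The Dunnett-type rows are linearly independent, and distinct factorial effects have orthogonal row spaces. The Grand-mean-type rows sum to zero, and any $k-1$ of them are independent. If all $k$ were active at one point, a signed sum of their standard deviations would vanish.

For Tukey-type contrasts, put $d_{ij}=(\sigma_i^2+\sigma_j^2)^{1/2}$. At a feasible point $z$, draw an edge $i\to j$ whenever $z_i-z_j=d_{ij}$. The active rows are dependent exactly when the underlying undirected graph has a cycle.

Since $d_{ij}+d_{jl}>d_{il}$, no vertex has both an incoming and an outgoing edge. A cycle therefore alternates between sources and sinks, which is impossible for $k=3$. For larger $k$, it splits into two different perfect matchings between its sources and its sinks. Both have total cost
$$
\sum d_{ij}=\sum_{\text{sources}}z_i-\sum_{\text{sinks}}z_j .
$$
By feasibility, no such matching costs less. If the variances are distinct, however, strict concavity of the square root shows that the cheapest matching is unique: it pairs sources and sinks in the same order of their variances. Hence there is no cycle. ∎
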